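# Hidden attractiveness in the symmetric excitatory-inhibitory branching process: a sharp and continuous onset of activity under moderate inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibition destroys the monotonicity on which the rigorous theory of absorbing phase transitions rests. We show that it can be recovered. In the discrete-time excitatory-inhibitory branching process on a network of infinitely large modules, with both cell types equally inhibited and a positive mean synaptic weight, the total activity is an attractive Markov chain up to an explicit coupling that does not depend on the network. On finite-range lattices with cubic symmetry, in every dimension, the onset of activity is then sharp and the survival probability vanishes continuously, provided the onset lies below that coupling. With 20% inhibitory neurons, this covers all such lattices when inhibitory synapses are at most 0.88 times as strong as excitatory ones, and a class of sparse lattices at equal strength. If only excitatory neurons are inhibited, beyond the Bogdanov-Takens strength, strong coupling instead extinguishes activity on every regular network, and trees of large enough degree have a re-entrant phase diagram. In continuous time, we prove that the threshold is unique for weak symmetric inhibition.

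---

The observation of scale-free neuronal avalanches [1] suggested that cortical networks operate near a continuous transition between quiescence and sustained activity [2]. The branching process behind this picture has no inhibitory cells. Adding them produces a state of low, self-sustained activity [3], which Buendía *et al.* traced to input fluctuations passing through a convex gain function, an effect they named Jensen's force [4]. Corral López, Buendía and Muñoz [5] brought these ingredients together in the excitatory-inhibitory branching and contact processes. Their simulations indicate that activity on a two-dimensional lattice sets in through a continuous transition of directed-percolation type. Other spatial networks [6] and the fully connected case [7] have been explored since.

However, it is far from obvious that a spatial network with inhibition has a critical point at all. Its onset could be abrupt, or it could have several thresholds. For percolation and the ordinary contact process, these possibilities are excluded by the theorems of Aizenman and Barsky [8] and of Bezuidenhout and Grimmett [9]. Those theorems and their extensions [10–13] require *attractiveness*: more activity now must mean more activity later. Without it, block arguments can give survival away from the transition [14], and some annihilating systems are thinnings of attractive ones [15]. We know of no earlier proof of sharpness or continuity for a low-dimensional network with inhibitory neurons.

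Here we give such a proof. The symmetric model turns out to be attractive once the cell types are hidden from the observer, even when inhibition is as strong as excitation. We also show that the asymmetry emphasized in [5] destroys this structure.

The model lives on a countable set of modules, each containing infinitely many neurons, a fraction $\alpha\in(0,1)$ of which are excitatory. Module $x$ projects to finitely many modules $y$, with weights $p(x,y)\ge0$ such that $\sum_y p(x,y)\le1$. Let $E_t(x)$ and $I_t(x)$ count the active excitatory and inhibitory neurons, and put $e_t(y)=\sum_xE_t(x)p(x,y)$ and $i_t(y)=\sum_xI_t(x)p(x,y)$. Given the past, the next counts are independent, with

$$
\begin{aligned}
E_{t+1}(y)&\sim\mathrm{Poisson}\big(\alpha\lambda\,[e_t(y)-r_e\,i_t(y)]_+\big),\\
I_{t+1}(y)&\sim\mathrm{Poisson}\big((1-\alpha)\lambda\,[e_t(y)-r_i\,i_t(y)]_+\big).
\end{aligned}\tag{1}
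$$

This is the activation rule of [5] with parallel updating; see Sec. I of the Supplemental Information (SI), which also contains all proofs. The *symmetric* version has $r_e=r_i=r>0$. The *asymmetric* version has $r_e=r>0$ and $r_i=0$.

Write $N_t=E_t+I_t$ and $|N_t|=\sum_xN_t(x)$. An avalanche starts from one neuron, which is excitatory with probability $\alpha$. Its size is $S=\sum_t|N_t|$, and its survival probability is $\theta(\lambda)=\mathbb P(S=\infty)$. We set $\lambda_c=\inf\{\lambda:\theta(\lambda)>0\}$.

We begin with the symmetric version, where $N_t$ alone is a Markov chain. In this version we always assume that the mean synaptic weight $m=\alpha-(1-\alpha)r$ is positive, so that the mean-field threshold is $1/m$. Let $\lambda_*$ be the unique positive solution of

$$
\alpha e^{-\lambda}+(1-\alpha)e^{r\lambda}=1. \tag{2}
$$

**Theorem 1.** *In the symmetric version, on any network and for $\lambda\le\lambda_*$, the chain $N_t$ has the following properties.*

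*(a) It is attractive: its transition operator preserves increasing functions.*

*(b) From a deterministic initial configuration, increasing functions of its trajectory are positively correlated.*

*(c) Started from $\eta+\eta'$, it is stochastically dominated by the sum of independent copies started from $\eta$ and $\eta'$.*

*If $r=1$ and $\sum_yp(x,y)=1$ for some $x$, then (a) fails for every $\lambda>\lambda_*=\ln\frac{\alpha}{1-\alpha}$.*

An extra neuron of unknown type is a gamble, since it may raise or lower the input of its targets. The convexity of the gain favors the gamble. The Poisson noise limits how strongly any increasing observable can penalize it: in the language of utility theory [16], the risk aversion is at most $\lambda$. Equation (2) marks where the most risk-averse observable breaks even.

By a *lattice* we mean $\mathbb Z^d$, $d\ge1$, with $p(x,y)=1/K$ for $y-x\in D$ and $p(x,y)=0$ otherwise. Here $D$ is a set of $K\ge2$ offsets, invariant under permutations and sign changes of the coordinates. Its range is $R=\max_{x\in D}|x|_\infty$, and its overlap is $\omega=\max_{x\ne0}|D\cap(D+x)|/K$.

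**Theorem 2.** *Consider the symmetric version on a lattice, and suppose that $\lambda_c<\lambda_*$.*

*(a) For $\lambda<\lambda_c$, the size $S$ has an exponential tail. From any initial state with bounded mean activity per module, the mean activity decays exponentially.*

*(b) We have $\theta(\lambda_c)=0$, and $\theta(\lambda)\to0$ as $\lambda\downarrow\lambda_c$. At $\lambda_c$, $\mathbb E\sqrt S=\infty$.*

*(c) There is $c>0$ such that $\theta(\lambda)\ge c\min(\lambda-\lambda_c,1)$ for all $\lambda>\lambda_c$.*

*(d) If $\lambda_c<\lambda<1/m$, there is a translation-invariant stationary state whose mean activity $\rho$ per module satisfies*

$$
0<\rho\le\frac{\alpha(1-\alpha)(1+r)^2\lambda^2}{4K(1-\lambda m)^2}. \tag{3}
$$

*The hypothesis $\lambda_c<\lambda_*$ holds in each of the following cases.*

*(i) If $1/m<\lambda_*$, it holds on every lattice, and $\lambda_c\le1/m$.*

*(ii) If $1/\alpha<\lambda_*$, it holds on lattices with $D\subset\{x:R/2\le|x|_\infty\le R\}$ and $\omega\le\omega_0(\alpha,r,d)$. For these lattices $\lambda_c\to1/\alpha$ as $\omega\to0$, so the interval in (d) is non-empty for small $\omega$.*

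For the cortical proportion $\alpha=4/5$, case (i) includes all $r\le0.88$. Case (ii) includes $r=1$, because $5/4<\ln4$. For $\alpha=1/2$, the two cases include $r\le0.24$ and $r\le0.31$. An example for (ii) is given by the offsets $\pm(2^k+2^j)$, $1\le j\le k$, along each axis, for which $\omega\le4/K$.

Thus, under these conditions, there is exactly one survival threshold, also in two dimensions. No active state coexists with quiescence below it. At the threshold, avalanches are finite but heavy-tailed, and if their size distribution has an exponent $\tau$, then $\tau\le3/2$.

We now turn to the asymmetric version. Its mean-field matrix acquires complex eigenvalues at the Bogdanov-Takens value $r_{BT}=\alpha/[4(1-\alpha)]$, beyond which the rectification frustrates oscillations [5]. The same value remains an exact boundary on sparse networks.

**Theorem 3.** *Consider the asymmetric version of (1) on a directed graph with out-degrees $K$, in-degrees at most $K$, and $p=1/K$ on edges.*

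*(a) If $r>r_{BT}$, then for all $\lambda\ge\lambda_1(\alpha,r,K)$ avalanche durations have an exponential tail. From any initial state, the probability that a given module is active decays exponentially.*

*(b) If $r<r_{BT}$, then $\theta(\lambda)\to\alpha$ as $\lambda\to\infty$.*

*(c) On the $K$-ary tree with $K>e/\alpha$, we have $\theta(K)>0$ for every $r$. Hence, for $r>r_{BT}$, activity on this tree dies out for small $\lambda$, can survive at $\lambda=K$, and dies out again for large $\lambda$.*

In particular, no change of variables can make the inhibition-dominated model monotone in $\lambda$ on all networks.

Finally, hidden monotonicity does not require parallel updating. In the symmetric contact process of [5] with infinitely large modules, each active neuron falls silent at rate 1. New ones appear in module $y$ at rate $\lambda[e(y)-r\,i(y)]_+$, and each is excitatory with probability $\alpha$. Let $S$ again count all activations.

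**Theorem 4.** *Consider this continuous-time process on any network with $\sum_yp(x,y)=1$ for all $x$. Suppose that, for some $a>0$,*

$$
(1-\alpha)k\le\alpha q\,[1-q(1+k)],\qquad q=e^{-a},\quad k=re^{(1+r)a/m}. \tag{4}
$$

*Then $S$ is stochastically increasing in $\lambda\in(0,1/m]$. There is $\lambda_c\in[1/\alpha,1/m]$ such that $\theta=0$ for $\lambda<\lambda_c$ and $\theta>0$ for all $\lambda>\lambda_c$.*

Condition (4) holds for $\alpha=4/5$ and $r\le1/6$ (take $a=1/2$), and for $\alpha=1/2$ and $r\le1/20$ (take $a=1/4$).

To summarize, symmetric inhibition of realistic strength leaves an order structure intact, and that structure forces a single, sharp and continuous onset on the lattices of Theorem 2. Several questions remain open. We do not determine the critical exponents. Continuity is proved for the survival probability, and not for the stationary density. Our modules never saturate, so the results do not address the saturated phase of [5] or its bistability. The nature of the onset in the asymmetric version, and in continuous time, is also left open.

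---

# Supplemental Information

## I. Derivation of the model

Place $n$ binary neurons in each module, $\alpha n$ of them excitatory. Let each neuron receive input from all neurons of $K$ modules. In the normalization of [5], its rectified input is $(\lambda/n)[e_t(y)-r_{e/i}\,i_t(y)]_+$. Use this number, capped at one, as its probability of being active at the next step. As $n\to\infty$, the binomial counts converge to the Poisson counts in (1). Using the same number as an activation rate gives the process of Theorem 4.

In the symmetric version, Poisson splitting gives an equivalent description. Each active neuron $k$, located at $x_k$, draws an independent weight $W_k$, equal to $1$ with probability $\alpha$ and to $-r$ otherwise. Then

$$
z_t(y)=\sum_kW_k\,p(x_k,y),\qquad N_{t+1}\sim\Pi\big(\lambda (z_t)_+\big),
$$

where $\Pi(\nu)$ is a configuration of independent Poisson counts with means $\nu(y)$. The weights at time $t$ are independent of $N_0,\dots,N_t$. Hence $N_t$ is a Markov chain, and we call its kernel $P$.

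Configurations are finite unless stated otherwise. On lattices, statements about local events extend to infinite configurations because the range is finite. We write $\mathbf 1_x$ for a single neuron at $x$, and $\nabla_xu(\eta)=u(\eta+\mathbf 1_x)-u(\eta)$. The chain *confined* to a set $\Lambda$ has weights $p(x,y)1\{y\in\Lambda\}$, and its initial state is restricted to $\Lambda$.

The total activity is dominated by a Galton-Watson process with Poisson($\lambda$) offspring. It therefore has all exponential moments at finite times. The law of finitely many generations is continuous in $\lambda$ in total variation, by Scheffé's lemma, and their moments are continuous as well.

We use three standard facts.

1. For $u$ bounded or of linear growth, $\partial_{\nu(y)}\mathbb Eu(\Pi(\nu))=\mathbb E\nabla_yu(\Pi(\nu))$. Also, the Poincaré inequality $\operatorname{Var}u(\Pi(\nu))\le\sum_y\nu(y)\,\mathbb E[\nabla_yu(\Pi(\nu))^2]$ holds [17].
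2. Increasing functions of independent real random variables are positively correlated [18].
3. In independent oriented site percolation in $1+1$ dimensions, the percolation probability tends to one as the density of open sites does [19].

## II. Symmetric version of the model

### A. Jensen's force and attractiveness

Define

$$
\kappa(\lambda)=\frac{(1-\alpha)(e^{r\lambda}-1)}{\alpha(1-e^{-\lambda})}.
$$

This function increases strictly from $(1-\alpha)r/\alpha<1$ to infinity, and $\kappa(\lambda_*)=1$.

**Lemma 1.** *Let $u$ be bounded and increasing, let $z$ be a finitely supported real field, and set*

$$
\psi(s)=\mathbb E\,u\big(\Pi(\lambda[z+s\,p(x,\cdot)]_+)\big).
$$

*Then $\psi$ is nondecreasing, with Lipschitz constant at most $\lambda\sup_{y,\eta}\nabla_yu(\eta)$, and*

$$
(1-\alpha)[\psi(0)-\psi(-r)]\le\kappa(\lambda)\,\alpha\,[\psi(1)-\psi(0)]. \tag{S1}
$$

*Proof.* Put $\nu_s=\lambda[z+s\,p(x,\cdot)]_+$. The right derivative of $\psi$ is

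$$
\psi'(s)=\lambda\sum_yp(x,y)\,1\{z(y)+s\,p(x,y)\ge0\}\;\mathbb E\nabla_yu(\Pi(\nu_s)),
$$

which gives the first two claims.

Let $s'>s$. Then $\Pi(\nu_{s'})$ is the sum of $\Pi(\nu_s)$ and an independent Poisson configuration of total mean at most $\lambda(s'-s)$. The latter is empty with probability at least $e^{-\lambda(s'-s)}$. Since $\nabla_yu\ge0$,

$$
\mathbb E\nabla_yu(\Pi(\nu_{s'}))\ge e^{-\lambda(s'-s)}\,\mathbb E\nabla_yu(\Pi(\nu_s)).
$$

The indicator in $\psi'$ is nondecreasing in $s$. Hence $e^{\lambda s}\psi'(s)$ is nondecreasing. Integrating on each side of zero gives

$$
\psi(1)-\psi(0)\ge\psi'(0)\frac{1-e^{-\lambda}}\lambda,\qquad
\psi(0)-\psi(-r)\le\psi'(0)\frac{e^{r\lambda}-1}\lambda,
$$

and (S1) follows. ∎

*Proof of Theorem 1(a).* Let $z$ be the random field generated by $\eta$. Then $\nabla_xPu(\eta)$ is the average over $z$ of

$$
\alpha[\psi(1)-\psi(0)]-(1-\alpha)[\psi(0)-\psi(-r)].
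$$

By (S1), this is nonnegative when $\kappa\le1$.

For the converse at $r=1$, take $u(\eta)=1\{\eta\ne0\}$. Then $Pu(\mathbf 1_x)=\alpha(1-e^{-\lambda})$ and $Pu(2\cdot\mathbf 1_x)=\alpha^2(1-e^{-2\lambda})$. Attractiveness requires $\alpha(1+e^{-\lambda})\ge1$, that is, $\lambda\le\lambda_*$. ∎

The usual comparison principle [20] now applies.

**Lemma 2.** *Let $\lambda\le\lambda_*$ and $N_0=\eta$. Let $\tilde N$ be an adapted process with $\tilde N_0\le\eta$. Suppose that the conditional law of $\tilde N_{t+1}$ is always stochastically smaller than $P(\tilde N_t,\cdot)$. Then the trajectory $\tilde N$ is stochastically smaller than $N$. The same holds with all inequalities reversed.*

*Proof.* Let $F$ be a bounded increasing function of finitely many generations. Let $F_t(\eta_0,\dots,\eta_t)$ be its mean when the first generations are given and the later ones follow $P$. By Theorem 1(a) and backward induction, each $F_t$ is increasing. Therefore $F_t(\tilde N_0,\dots,\tilde N_t)$ is a supermartingale, or a submartingale in the reversed case. ∎

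Two consequences will be used repeatedly.

- Deleting neurons by any rule based on past and present counts gives a smaller process. In particular, shrinking the confining set does so.
- The chain at any $\lambda'>\lambda$ dominates the chain at $\lambda\le\lambda_*$, even if $\lambda'>\lambda_*$. Only one of the two kernels needs to be attractive.

*Proof of Theorem 1(b,c).* Given $N_t$, the next generation is an increasing function of the weights and of independent uniform variables, through Poisson quantiles. Its conditional law therefore has positive correlations.

Let $F,G$ be increasing functions of $N_0,\dots,N_{t+1}$. Given $N_0,\dots,N_t$, their conditional covariance is nonnegative, and their conditional means are increasing by (a). Induction on $t$ gives (b).

For (c), apply the reversed form of Lemma 2 to the sum of the two independent copies, using $(z+z')_+\le z_++z'_+$. ∎

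### B. Sharpness of the transition

For the rest of Sec. II the network is a lattice. Put $\chi_t=\mathbb E|N_t|$, $\chi=\mathbb ES$ and $S_n=\sum_{t\le n}|N_t|$. Bounding $z_+$ below by $z$, and above by the excitatory input, gives

$$
(\lambda m)^t\le\chi_t\le(\lambda\alpha)^t. \tag{S2}
$$

For $\lambda\le\lambda_*$, Theorem 1(c) gives $\chi_{t+s}\le\chi_t\chi_s$. Hence $\chi<\infty$ if and only if $\chi_t<1$ for some $t$. Define

$$
\lambda_s=\sup\{\lambda\le\lambda_*:\chi(\lambda)<\infty\}.
$$

Then $0<\lambda_s\le\lambda_c$. Since each $\chi_t$ is continuous in $\lambda$, we have $\chi(\lambda_s)=\infty$ whenever $\lambda_s<\lambda_*$.

*The quiescent phase.* For $\lambda<\lambda_s$, the sequence $\chi_t$ decays exponentially. By Theorem 1(c) and translation invariance,

$$
\mathbb EN_{t+1}(y)\le\chi_t\sup_x\mathbb EN_1(x)\le\lambda\chi_t\sup_x\mathbb EN_0(x),
$$

whatever the initial types.

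Next, fix $t$ with $\chi_t<1$. Choose $b>1$ with $\mathbb Eb^{|N_t|}<b$, and then $s>0$ with $\mathbb E[e^{sS_{t-1}}b^{|N_t|}]\le b$. By Theorem 1(c), the numbers $\phi_k=\mathbb Ee^{sS_{kt-1}}$, with $\phi_0=1$, satisfy

$$
\phi_{k+1}\le\mathbb E\big[e^{sS_{t-1}}\phi_k^{|N_t|}\big].
$$

By induction $\phi_k\le b$ for all $k$, so $\mathbb Ee^{sS}\le b$.

To show that $\lambda_s=\lambda_c$, we need an inequality of Aizenman-Barsky type [8]. There are no open paths to work with, so we derive it from a variance bound.

**Lemma 3.** *Fix $\bar\lambda<\lambda_*$. There is $C=C(\alpha,r,\bar\lambda)$ such that, for all $n\ge1$, $h>0$ and $\lambda\le\bar\lambda$, the function $M(\lambda,h)=1-\mathbb Ee^{-hS_n}$ satisfies*

$$
M\le h\,\partial_hM+M^2/\alpha+CM\,\partial_\lambda M. \tag{S3}
$$

*Proof.* Let $\Phi=e^{-hS_n}$. Concavity of $M$ in $h$ gives

$$
\operatorname{Var}\Phi=2M-M(\lambda,2h)-M^2\ge M-h\,\partial_hM-M^2. \tag{S4}
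$$

Let $\Phi_t$ be the conditional mean of $\Phi$ given all counts and weights up to time $t$. The variable $1-\Phi_0$ has mean $M$ and lies in $[0,M/\alpha]$. Hence

$$
\operatorname{Var}\Phi_0\le M^2/\alpha-M^2. \tag{S5}
$$

For $1\le t\le n$, given the earlier counts and weights, generation $t$ is a Poisson configuration of pairs $(y,w)$. Its intensity is $\lambda z_{t-1}(y)_+\mathbb P(W=w)$. Let $\Delta_{t,y,w}$ be the decrease of $\Phi_t$ caused by adding the pair $(y,w)$, and let $\mathbb E_W$ average over $w$. The Poincaré inequality gives

$$
\operatorname{Var}\Phi-\operatorname{Var}\Phi_0\le\lambda\sum_{t,y}\mathbb E\big[z_{t-1}(y)_+\,\mathbb E_W\Delta_{t,y,W}^2\big]. \tag{S6}
$$

Differentiating in $\lambda$ one generation at a time gives

$$
\partial_\lambda M=\sum_{t,y}\mathbb E\big[z_{t-1}(y)_+\,\mathbb E_W\Delta_{t,y,W}\big]. \tag{S7}
$$

To compare the summands, set $u(\eta)=1-\mathbb E_\eta e^{-hS_{n-t-1}}$, with $u=0$ if $t=n$. This function is increasing. Theorem 1(c) gives $1-u(\eta+\mathbf 1_x)\ge(1-u(\eta))(1-u(\mathbf 1_x))$, so $\nabla_xu\le u(\mathbf 1_x)\le M$.

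Let $\psi$ be as in Lemma 1, with this $u$, the field $z_t$ and the site $y$. Then $\Delta_{t,y,w}=a+b_w$, where

$$
a=e^{-hS_t}(1-e^{-h})(1-\psi(0)),\qquad b_w=e^{-hS_t-h}(\psi(w)-\psi(0)).
$$

We have $0\le a\le1-e^{-h}\le M$ and $|b_w|\le|w|\lambda M$. Moreover $b_1\ge0$, and (S1) says that $(1-\alpha)|b_{-r}|\le\kappa\alpha b_1$. It follows that

$$
\mathbb E_W\Delta\ge(1-\kappa)(a+\alpha b_1),\qquad \mathbb E_W|\Delta|\le2(a+\alpha b_1),
$$

and therefore

$$
\mathbb E_W\Delta^2\le\frac{2(1+\lambda+\lambda r)}{1-\kappa}\,M\,\mathbb E_W\Delta.
$$

Combining this with (S4)–(S7) proves (S3). ∎

*Integration.* For $0<\mu\le\alpha/2$, define $h(\lambda,\mu)$ by $M(\lambda,h)=\mu$. Then $\partial_\lambda h\le0$, and (S3) becomes $\mu(1-\mu/\alpha)\,\partial_\mu h\le h-C\mu\,\partial_\lambda h$. Consequently,

$$
(\partial_\mu+2C\partial_\lambda)\ln h\le\frac1\mu+\frac1{\alpha-\mu}.
$$

Along the line $\lambda=\lambda_0+2C\mu$, the quantity $(\alpha-\mu)h/\mu$ is thus nonincreasing. As $\mu\downarrow0$ it tends to $\alpha/\mathbb E_{\lambda_0}S_n$. Hence $h\le2\mu/\mathbb E_{\lambda_0}S_n$ on this line.

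Now use $S\ge S_n$ and let $n\to\infty$. Whenever $\mu\le\alpha/2$ and $\lambda_0+2C\mu\le\bar\lambda$, we obtain

$$
1-\mathbb E_{\lambda_0+2C\mu}\,e^{-hS}\ge\mu\qquad\text{for all }h>2\mu/\chi(\lambda_0). \tag{S8}
$$

Suppose that $\lambda_s<\lambda_*$, and take $\bar\lambda$ between them. Putting $\lambda_0=\lambda_s$ and letting $h\downarrow0$ gives $\theta(\lambda_s+2C\mu)\ge\mu$ for small $\mu$. Thus $\lambda_c=\lambda_s$, and Lemma 2 extends the lower bound to all larger $\lambda$.

The hypothesis $\lambda_c<\lambda_*$ implies $\lambda_s<\lambda_*$, so Theorem 2(a,c) is proved. Case (i) follows too: if $1/m<\lambda_*$, then (S2) gives $\lambda_s\le1/m<\lambda_*$.

*Critical avalanches.* We bound the susceptibility as in [21]. Differentiate $\mathbb ES_n$ one generation at a time. By Theorem 1(c), an added neuron contributes at most $\mathbb ES_n$. The intensities sum in mean to $\mathbb ES_n-1$. Hence $\lambda\,\partial_\lambda\mathbb ES_n\le(\mathbb ES_n)^2$.

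Integrating from $\lambda_0$ to $\lambda_c$ and letting $n\to\infty$ gives $1/\chi(\lambda_0)\le\ln(\lambda_c/\lambda_0)$. With $\lambda_0=\lambda_c-2C\mu$, inequality (S8) then yields

$$
1-\mathbb E_{\lambda_c}e^{-hS}\ge c\sqrt h\qquad\text{for small }h.
$$

Since $1-e^{-hS}\le\sqrt{hS}$, dominated convergence would make the left side $o(\sqrt h)$ if $\mathbb E\sqrt S$ were finite. This proves the last claim of Theorem 2(b).

### C. Block construction

We have stochastic domination but no monotone graphical representation. We therefore use blocks that never overlap.

Fix integers $w>R$ and $H\ge1$, and let $Q=\{x:|x|_\infty<2w-R\}$. Call $\pm w\mathbf e_1$ the two *ports* of $Q$, where $\mathbf e_1$ is the first unit vector. Let $\mathcal V$ be an increasing set of non-empty configurations, determined by the restriction to $\{|x|_\infty<w-R\}$. A configuration $\eta$ is *ready at $v$* if $\eta(v+\cdot)\in\mathcal V$.

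**Lemma 4.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\lambda\le\lambda_*$. Suppose that, from every configuration ready at one port, the chain confined to $Q$ is ready at both ports at time $H$ with probability at least $1-\varepsilon_0$.*

*Then the chain survives with positive probability from every $\eta\in\mathcal V$. If it starts ready at all odd multiples of $w\mathbf e_1$, then for each $k$ it is ready at $w\mathbf e_1$ at time $kH$ with probability at least $1/2$.*

*Proof.* From time $kH$ to time $(k+1)H$, delete all neurons outside the blocks $Q+2jw\mathbf e_1$ with $j+k$ even. These blocks have no common targets, so they evolve independently given the state at time $kH$. Block $(j,k)$ shares one port with each of the blocks $(j\pm1,k+1)$. The deletions at the change of rows do not affect readiness.

Call a block that starts with a ready port *open* if it ends with two. Declare each other block open by an independent coin of probability $1-\varepsilon_0$. The open blocks dominate independent oriented site percolation of density $1-\varepsilon_0$, and readiness propagates along open paths.

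Choose $\varepsilon_0$ so that the percolation probability is at least $1/2$. By reversal of the percolation lattice, any given block is also joined to row zero with probability at least $1/2$. Lemma 2 transfers both conclusions to the chain without deletions. ∎

### D. Continuity of the transition

**Proposition 5.** *If $\lambda\le\lambda_*$ and $\theta(\lambda)>0$, then for some $\lambda'<\lambda$ the hypothesis of Lemma 4 holds with a non-empty $\mathcal V$, and $\theta(\lambda')>0$.*

The outline is that of Bezuidenhout and Grimmett [9,22]. Their pathwise arguments are replaced by Lemma 2 and a likelihood comparison. Write $B_L=[-L,L]^d$. Fix $\delta\in(0,1/2)$ so small that

$$
\varepsilon=\delta+(2\delta)^{1/(d2^d)}\quad\text{satisfies}\quad166\sqrt\varepsilon\le\varepsilon_0.
$$

*Step 1: seeds.* By Lévy's zero-one law, some configuration reachable from $\mathbf 1_0$ at a time $t_0\ge1$ has extinction probability below $\delta^2$. Let $A$ be the pointwise maximum of its images under the symmetries of the cube. By attractiveness, $A$ also has extinction probability below $\delta^2$. By positive correlations,

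$$
a:=\mathbb P_{\mathbf 1_0}(N_{t_0}\ge A)>0.
$$

Put $b=Rt_0$, so that $A$ is supported in $B_b$. We say that there is a *seed at $(x,t)$* if $N_t\ge A(\cdot-x)$.

*Step 2: many neurons produce a seed.* There is $n$ with the following property. For any sets $U,\Lambda$ with $U+B_b\subset\Lambda$, and any finite set $J$ of times, the chain confined to $\Lambda$ satisfies

$$
\mathbb P\Big(\sum_{t\in J}N_t(U)\ge n,\ \text{and there is no seed in }U\times(J+t_0)\Big)\le\delta. \tag{S9}
$$

To prove this, first start from $k$ neurons at the origin. By the law of large numbers, $N_{t_0}/k\to(\lambda m)^{t_0}p^{t_0}(0,\cdot)$ in probability, where $p^{t_0}$ is the $t_0$-step kernel. The limit is positive on the support of $A$. So a seed appears with probability tending to one as $k\to\infty$.

Next, single neurons at mutual distances greater than $2b$ evolve independently for $t_0$ steps. Each produces a seed with probability $a$.

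A configuration with many neurons in $U$ has either a crowded site or many well-separated occupied sites. By deleting the other neurons, we find $n_1$ such that $N_t(U)\ge n_1$ gives a seed in $U\times\{t+t_0\}$ with conditional probability at least $1-\delta/2$. Similarly, $N_t(U)\ge1$ gives one with conditional probability at least $a$.

Choose $n_2$ with $(1-a)^{n_2}\le\delta/2$, and let $n=n_1n_2t_0$. If the sum in (S9) is at least $n$, then either one of its terms is at least $n_1$, or $U$ is occupied at $n_2$ times of $J$ spaced at least $t_0$ apart. Selecting these times greedily makes them stopping times. The strong Markov property gives (S9).

*Step 3: many neurons reach the boundary of a large box.* Start from $A$ and use the weights $p(x,y)1\{x\in B_L\}$. In this *frozen* chain, neurons can appear outside $B_L$ but have no output. Theorem 1 applies to it. Define

$$
Y_T=N_T(B_L),\qquad X_T=\sum_{t\le T}N_t(B_L^c),\qquad k=d2^dn.
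$$

We claim that there is $L_0$ such that

$$
\mathbb P(X_T+Y_T<2k)\le\delta^2\qquad\text{for all }L,T\ge L_0. \tag{S10}
$$

Take a history of the frozen chain up to time $T$, including weights, with $X_T+Y_T=j$. The weights of these $j$ boundary neurons do not affect the rest of that history. Requiring them all to be excitatory therefore costs a factor $\alpha^j$. Do so, and append an empty generation at time $T+1$.

Along the resulting history, the intensities of the unrestricted chain are at least those of the frozen chain, where we count the latter as zero in generation $T+1$. The total excess is at most $\lambda j$. For $\nu'\ge\nu$ we have

$$
\mathbb P(\Pi(\nu')=\eta)\ge e^{-\sum_y(\nu'-\nu)(y)}\,\mathbb P(\Pi(\nu)=\eta).
$$

So the unrestricted chain follows this history with at least $e^{-\lambda j}$ times its frozen probability. Summing over histories gives

$$
\mathbb P(1\le X_T+Y_T<2k)\le(e^\lambda/\alpha)^{2k}\;\mathbb P_A(\text{extinction, after leaving }B_L\text{ or reaching time }T).
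$$

The right side tends to zero as $L,T\to\infty$. Also $\mathbb P(X_T+Y_T=0)\le\mathbb P_A(\text{extinction})<\delta^2$. This proves (S10).

*Step 4: separating the top from the sides.* In the unrestricted chain, $j$ neurons all turn out inhibitory with probability $(1-\alpha)^j$. Hence $|N_t|\to\infty$ almost surely on survival. Choose $T_0\ge L_0$ with $\mathbb P_A(|N_{T_0}|<k)<\delta$, and put $L=b+RT_0$. The frozen and unrestricted chains then agree up to $T_0$, and $\mathbb P(Y_{T_0}<k)<\delta$.

We claim that some $T>T_0$ satisfies

$$
\mathbb P(Y_{T-1}<k)\le2\delta,\qquad\mathbb P(X_T<k)\le2\delta. \tag{S11}
$$

Suppose there is a first $T>T_0$ with $\mathbb P(Y_T<k)\ge\delta$. Positive correlations and (S10) give $\mathbb P(X_T<k)\,\mathbb P(Y_T<k)\le\delta^2$, so this $T$ works.

Otherwise, the frozen chain survives forever with probability at least $1-\delta$. From any state with a neuron in $B_L$, attractiveness gives a uniformly positive chance of producing a neuron outside $B_L$ within $2L+1$ steps. Hence $X_T\to\infty$ almost surely on survival, and every large $T$ works.

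*Step 5: two moves.* Cover the top of the box by its $2^d$ closed orthants. Cover the sides by the $d2^d$ pieces specified by an orthant and a coordinate exceeding $L$ in absolute value. By (S11), symmetry and positive correlations, each piece receives at least $n$ neurons with probability at least $1-(2\delta)^{1/(d2^d)}$.

By Lemma 2, the frozen chain is dominated by the chain confined to $B_{2L}$. Since $L\ge R+b$, we may apply (S9) to the latter. Put $T_1=T+t_0$. For each orthant $O$, the chain started from $A$ and confined to $B_{2L}$ performs each of the following moves with probability at least $1-\varepsilon$.

- *Wait:* it produces a seed at $(x,T_1-1)$ for some $x\in O\cap B_L$.
- *Step:* it produces a seed at some $(x,t)$ with $1\le t\le T_1$, $x\in O\cap B_{2L}$ and $|x_1|>L$.

These probabilities are continuous in $\lambda$. Fix $\lambda'<\lambda$ at which all of them exceed $1-2\varepsilon$, and work at $\lambda'$ from now on.

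*Step 6: steering.* Let $\mathcal V$ consist of the configurations from which the chain confined to $B_{4L}$ has a seed in $B_{2L}\times[0,T_1]$ with probability at least $1-\sqrt\varepsilon$. This set is increasing, contains $A$, and excludes the empty configuration. Take $w=6L$ and $H=14T_1$.

Start ready at one port, and let $v$ be either port. Except with probability $\sqrt\varepsilon$, a seed appears by time $T_1$ within distance $2L$ of the starting port. From then on, perform successive moves. Before each move, delete everything except the current seed, and choose the orthant that points towards $v$ in every coordinate.

Make steps until the first coordinate is within $2L$ of that of $v$. The initial distance is at most $14L$, so at most 12 steps are needed, and they end by time $13T_1$. The other coordinates remain in $[-2L,2L]$.

Then make waits until the time is at least $H$. At most 28 are needed, and the seeds remain in $v+B_{2L}$. The whole procedure takes place inside $B_{10L}\subset Q$.

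The last wait begins before time $H$ and is confined inside $v+B_{4L}$. If successful, it yields a seed in $(v+B_{2L})\times[H,H+T_1]$. By Markov's inequality, its conditional failure probability given the history at time $H$ exceeds $\sqrt\varepsilon$ with probability at most $2\sqrt\varepsilon$. Outside this event, the state at time $H$ is ready at $v$.

The total failure probability is at most $3\sqrt\varepsilon+80\varepsilon\le83\sqrt\varepsilon$. By Lemma 2, the same bound holds for the chain confined to $Q$ without further deletions. A union bound over the two ports verifies the hypothesis of Lemma 4. One neuron produces a seed with positive probability at $\lambda'$ too, so $\theta(\lambda')>0$. ∎

If $\theta(\lambda_c)$ were positive, Proposition 5 would contradict the definition of $\lambda_c$. Thus $\theta(\lambda_c)=0$. The function $\theta$ is upper semicontinuous, being the infimum of the continuous functions $\mathbb P(N_t\ne0)$. Hence $\theta(\lambda)\to0$ as $\lambda\downarrow\lambda_c$, which completes Theorem 2(b).

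### E. The low-activity state

Let $\lambda_c<\lambda<1/m$. Apply Proposition 5 at a parameter in $(\lambda_c,\min(\lambda,\lambda_*))$. Place copies of $A$ at all points of $(2\mathbb Z+1)w\times(4w\mathbb Z)^{d-1}$, and shift this configuration uniformly over a period cube. The resulting law is translation invariant. By Lemmas 2 and 4, the chain at $\lambda$ satisfies

$$
\mathbb P(N_{kH}(0)\ge1)\ge\tfrac12(4w)^{-d}\qquad\text{for all }k. \tag{S12}
$$

Let $\rho_t=\mathbb EN_t(0)$ and $\sigma^2=\operatorname{Var}W=\alpha(1-\alpha)(1+r)^2$. The variable $\mathbb E[z_t(0)\mid N_t]$ is nonnegative and has mean $m\rho_t$. Its difference from $z_t(0)$ is centered, with variance $\sigma^2\rho_t/K$. Therefore

$$
\rho_{t+1}\le\lambda m\rho_t+\tfrac12\lambda\sigma\sqrt{\rho_t/K}.
$$

It follows that $\limsup_t\rho_t$ is at most the positive fixed point of this map, which is the bound in (3).

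The time averages of the laws of $N_t$ are therefore tight. The kernel maps bounded local functions to bounded local functions, so every limit point is stationary. Its density is positive by (S12), and obeys (3) by Fatou's lemma. This proves Theorem 2(d).

### F. Sparse lattices

It remains to prove case (ii). By (S2), $\lambda_c\ge1/\alpha$. So it suffices to fix $\lambda\in(1/\alpha,\lambda_*)$ and prove survival for small $\omega$. As for the long-range contact process [23], we compare with a branching random walk $Z_t$. In it, excitatory neurons have Poisson($\lambda$) children at independent uniform offsets in $D$, and inhibitory neurons have no effect.

Take $w=3\ell R$ and $H=\ell^2$. Let $\mathcal V$ be the set of configurations with at least $n$ occupied sites in $B_{\ell R}$. We choose $\ell$, then $n$, and then $\omega$.

A uniform element of $D/R$ is bounded and centered, with covariance $s^2\,\mathrm{Id}$ for some $s^2\in[1/(4d),1]$. Consider the random walk with steps uniform in $D$, started anywhere in one of the cubes $\pm w\mathbf e_1+B_{\ell R}$. By Donsker's theorem for triangular arrays and compactness, it stays in $Q$ for $H$ steps and ends in either prescribed cube with probability at least $c_d>0$. This holds for all large $\ell$, uniformly in $D$. Fix such an $\ell$ with $c_d(\alpha\lambda)^H\ge2$.

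Starting from a ready configuration, keep $n$ neurons at distinct sites of the port's cube and delete the rest. In $Z$ confined to $Q$, their families are independent. Each has mean at least 2 in each cube at time $H$, and a second moment bounded independently of $D$. By Chebyshev's inequality, we can fix $n$ so that both cubes receive at least $n$ neurons with probability at least $1-\varepsilon_0/2$.

Suppose that the two confined processes agree at some time, and have $j$ neurons at distinct sites. Their next intensities differ only at shared targets, and by at most $\lambda j^2\omega$ in total. The chance that $Z$ next has a multiply occupied site is at most $\lambda^2j^2/K\le\lambda^2j^2\omega$. So the processes can be coupled to agree up to time $H$, with all neurons at distinct sites, except with probability

$$
(\lambda+\lambda^2)\,\omega\sum_{t<H}\mathbb E|Z_t|^2.
$$

This is below $\varepsilon_0/2$ for small $\omega$, and Lemma 4 applies. Finally, $K\ge1/\omega\ge n$ for small $\omega$, so $\mathcal V$ can be reached from one neuron in one step. Hence $\theta(\lambda)>0$, and Theorem 2 is proved. ∎

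## III. Asymmetric version of the model

Put $\mu=\mu_t(y)=\lambda e_{t-1}(y)$. Either $\mu=0$, in which case module $y$ is silent at time $t$, or $\mu\ge\lambda/K$.

Fix $\varepsilon\in(0,1-\alpha)$. Call $(y,t)$ *bad* if $E_t(y)$ or $I_t(y)$ differs from its conditional mean by more than $\varepsilon\mu$. This is impossible when $\mu=0$. Otherwise, Chebyshev's inequality bounds its conditional probability by

$$
\frac1{\varepsilon^2\mu}\le q:=\frac K{\varepsilon^2\lambda}. \tag{S13}
$$

### A. Frustrated oscillations and extinction

Let $r>r_{BT}$. Suppose that $E_{t-1}\le sI_{t-1}$ at all in-neighbors of $y$, where $s=\infty$ means no constraint. Then the conditional mean of $E_t(y)$ is at most $\alpha\mu(1-r/s)_+$. If $(y,t)$ is not bad, it follows that

$$
E_t(y)\le F_\varepsilon(s)\,I_t(y),\qquad F_\varepsilon(s)=\frac{\alpha(1-r/s)_++\varepsilon}{1-\alpha-\varepsilon}.
$$

The condition $r>r_{BT}$ says that $(1-\alpha)s^2-\alpha s+\alpha r$ has no real root. Hence $F_0(s)<s$ for all $s>0$. The iterates of $F_0$ from $\infty$ therefore decrease to zero. They reach it after some finite number $k$ of steps, because $F_0$ vanishes on $[0,r]$. By continuity, we can fix $\varepsilon$ so that the $k$-th iterate $F_\varepsilon^k(\infty)$ is at most $r$.

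Let $n=k+2$. For $t\ge n$, define the *cone* of $(y,t)$ as the set of points $(x,t-j)$, $2\le j\le k+1$, such that a directed path of length $j$ leads from $x$ to $y$. It has at most $nK^n$ points.

If the cone contains no bad point, then $E\le rI$ throughout its layer $j=2$. This forces $E_{t-1}=0$ at all in-neighbors of $y$, and so $N_t(y)=0$. Thus every active point has a bad point in its cone.

Every point active at time $t$ is the end of a directed path of active points starting at time zero. Let $j=\lfloor t/n\rfloor$. Along that path, the cones at times $n,2n,\dots,jn$ occupy disjoint time intervals. By (S13), all of them contain a bad point with probability at most $(nK^nq)^j$.

There are at most $K^t$ paths with a given starting point, and at most $K^t$ with a given endpoint. Both probabilities in Theorem 3(a) are therefore bounded by

$$
K^n\,(nK^{2n}q)^{\lfloor t/n\rfloor}.
$$

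This decays exponentially once $\lambda\ge2nK^{2n+1}/\varepsilon^2$. ∎

### B. Survival and re-entrance

Let $r<r_{BT}$ and $s=\alpha/[2(1-\alpha)]$. Then $\alpha(1-r/s)>\alpha/2=s(1-\alpha)$. Choose $\varepsilon$ with

$$
\alpha(1-r/s)-\varepsilon\ge s(1-\alpha+\varepsilon).
$$

If $E_{t-1}\ge sI_{t-1}$ everywhere and $(y,t)$ is not bad, then $E_t(y)\ge sI_t(y)$ and $E_t(y)\ge\alpha\mu_t(y)/2$.

Start from an excitatory neuron, and suppose that no point is bad before time $t$. By induction, $\mu_t$ is nonzero on at least one and at most $K^t$ modules, and its nonzero values are at least $(\alpha\lambda/2K)^t$. By (S13), the probability that a bad point ever occurs is at most

$$
\varepsilon^{-2}\sum_{t\ge1}\Big(\frac{2K^2}{\alpha\lambda}\Big)^t,
$$

which tends to zero as $\lambda\to\infty$. In the absence of bad points the avalanche survives. An inhibitory initial neuron produces nothing, so $\theta\to\alpha$. This proves Theorem 3(b).

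On the $K$-ary tree, call a module *clean* if it has exactly one active neuron and that neuron is excitatory. A clean module makes each child clean independently, with probability $(\alpha\lambda/K)e^{-\lambda/K}$. At $\lambda=K$, the clean modules therefore contain a Galton-Watson process of mean $\alpha K/e>1$. Extinction for $\lambda<1/\alpha$ follows from $\mathbb E|E_{t+1}|\le\alpha\lambda\,\mathbb E|E_t|$. Together with part (a), this proves Theorem 3(c). ∎

## IV. Continuous time

Draw the weight $W$ and the exponential lifetime $\ell$ of each neuron when it is activated. A neuron activated at $(x,t)$ then adds the *pulse* $Wp(x,\cdot)1_{[t,t+\ell)}$ to the input. Let $\pi_x$ denote such a random pulse starting at time zero, and let $z$ be the sum of the pulses generated so far.

Let $\varphi(y,s)$ be a bounded external field of compact support. Let $U_j(\varphi)$ be the probability of at least $j$ activations when the network starts empty and the activation rate is $\lambda(\varphi+z)_+$. Thus $U_j=1$ for $j\le0$, and an avalanche started at $x$ has $\mathbb P(S>j)=\mathbb EU_j(\pi_x)$. Define

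$$
G_j(\varphi,y)=\mathbb EU_{j-1}(\varphi+\pi_y)-U_j(\varphi).
$$

*A comparison formula.* Let $n_s$ be the number of activations before time $s$. Let $\zeta_s$ be the sum of $\varphi$ and their pulses, viewed from time $s$ onwards. Conditioning on the first activation shows that, between activations, $U_{j-n_s}(\zeta_s)$ has time derivative

$$
-\sum_y\lambda(\varphi+z)_+(y,s)\,G_{j-n_s}(\zeta_s,y).
$$

At an activation in $y$, its mean jump is $G_{j-n_s}(\zeta_s,y)$. As $s\to\infty$, it tends to the indicator that at least $j$ activations occur. Evaluate this same quantity along the process with parameters $(\lambda',\varphi')$, whose probabilities and expectations we mark with a prime. This gives

$$
U_j'(\varphi')-U_j(\varphi)=\int_0^\infty\!\sum_y\mathbb E'\Big[\big(\lambda'(\varphi'+z)_+-\lambda(\varphi+z)_+\big)(y,s)\;G_{j-n_s}(\zeta_s,y)\Big]ds. \tag{S14}
$$

*An extra neuron helps on average.* Let $\lambda\le1/m$. We prove by induction on $j$ that

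$$
\mathbb EU_j(\varphi+\pi_x)\ge U_j(\varphi)\qquad\text{for all }\varphi\text{ and }x. \tag{S15}
$$

The case $j=0$ is trivial. Assume (S15) for all smaller indices. Then $G_i\ge U_{i-1}-U_i\ge0$ for all $i\le j$. By (S14), the function $U=U_j$ is increasing in $\varphi$.

Let $\beta_i=p(x,\cdot)1_{[ia,(i+1)a)}$. For any real $v$, convexity gives

$$
(v+\beta_i)_+-v_+\ge\beta_i1\{v\ge0\},\qquad v_+-(v-r\beta_i)_+\le r\beta_i1\{v\ge0\}.
$$

Raising the field by a total mass $c$ multiplies the likelihood of any history by at least $e^{-\lambda c}$. Indeed, every rate increases, while the integrated rate increases by at most $\lambda c$. Define

$$
\mathcal A=\lambda\int_0^\infty\sum_y\beta_i(y,s)\,\mathbb E_\varphi\big[1\{(\varphi+z)(y,s)\ge0\}\,G_{j-n_s}(\zeta_s,y)\big]\,ds.
$$

These two facts and (S14) give $U(\varphi+\beta_i)-U(\varphi)\ge e^{-\lambda a}\mathcal A$ and $U(\varphi)-U(\varphi-r\beta_i)\le re^{\lambda ra}\mathcal A$. With $k$ as in (4), we conclude that for every $\varphi$,

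$$
U(\varphi)-U(\varphi-r\beta_i)\le k\,[U(\varphi+\beta_i)-U(\varphi)]. \tag{S16}
$$

Now fix $\varphi$ and put

$$
\varphi_i=\varphi-r\sum_{l<i}\beta_l,\qquad L_i=U(\varphi)-U(\varphi_i),\qquad\Gamma_i=U(\varphi+\beta_i)-U(\varphi).
$$

Apply (S16) to $\varphi_i$, and use $U(\varphi_i+\beta_i)\le U(\varphi+\beta_i)$. This gives $L_{i+1}\le(1+k)L_i+k\Gamma_i$, with $L_0=0$. Multiplying by $q^i$ and summing,

$$
[1-q(1+k)]\sum_{i\ge0}q^iL_{i+1}\le k\sum_{i\ge0}q^i\Gamma_i.
$$

A lifetime falls in $[ia,(i+1)a)$ with probability $(1-q)q^i$. By monotonicity of $U$, an inhibitory pulse therefore lowers $U$ on average by at most $(1-q)\sum_iq^iL_{i+1}$. An excitatory pulse with lifetime in $[(i+1)a,(i+2)a)$ is at least $\beta_i$, so an excitatory pulse raises $U$ on average by at least $(1-q)q\sum_iq^i\Gamma_i$. By (4), $\alpha$ times this gain is at least $1-\alpha$ times the loss. This proves (S15).

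All the $G_j$ are thus nonnegative for $\lambda\le1/m$. Taking $\varphi'=\varphi$ and $\lambda'>\lambda$ in (S14) shows that $S$ is stochastically increasing in $\lambda$ on $(0,1/m]$.

*Location of the threshold.* For $\lambda<1/\alpha$, the excitatory neurons are dominated by a subcritical branching process, so $\theta=0$.

For $\lambda>1/m$, choose $\varepsilon>0$ with $\lambda(m-\varepsilon)>1$. Let $Z=\sum_l(W_l-\varepsilon)$, where the sum is over the active neurons. Since $\sum_lW_l=\sum_yz(y)\le\sum_yz(y)_+$, the generator $\mathcal L$ satisfies, for $0<c\le1$,

$$
e^{cZ}\mathcal Le^{-cZ}\le-c\Big[\big(\lambda(m-\varepsilon)-1\big)\sum_yz(y)_++\varepsilon|N|\Big]+Cc^2\Big[\sum_yz(y)_++|N|\Big],
$$

with $C=C(\lambda,r)$. For small $c$, the process $e^{-cZ}$ is therefore a nonnegative supermartingale, and it equals one at extinction. From one excitatory neuron, the extinction probability is at most $e^{-c(1-\varepsilon)}<1$.

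Thus $\theta$ vanishes below $1/\alpha$, is nondecreasing up to $1/m$, and is positive beyond $1/m$. This proves Theorem 4. ∎
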